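# A Short Proof of Class-size Independent Generalization Bounds for Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Zhang's class-size independent oracle inequality for multi-category support vector machines, with the original constant. The earlier proof attaches a subgradient to every pair of an example and a class, bounds the effect of deleting an example by these subgradients, and then estimates their sum. We replace this with the convexity inequality at a single point, a weighted average built from the leave-one-out solutions. No subgradients or dual variables are needed, and the set of classes may be infinite. The same lemma gives Zhang's companion bound for the large margin maximum entropy method.

## 1 Introduction

We study the prediction of an output $y\in\mathcal Y$ from an input $x\in\mathcal X$ when the set of candidate outputs $\mathbf{GEN}(x)\subset\mathcal Y$ is very large, as it is in parsing or translation. For such problems one wants generalization bounds in which the number of candidates does not appear. Zhang [12] obtained two bounds of this kind. The aim of this paper is a simpler proof of the main one, which concerns support vector machines.

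The setting is that of [12]. Each pair $(x,y)$ has a feature vector $\mathbf f_{x,y}$ in a real Hilbert space $H$, and a weight vector $\mathbf w\in H$ predicts
$$p_{\mathbf w}(x)=\arg\max_{c\in\mathbf{GEN}(x)}\mathbf w\cdot\mathbf f_{x,c}.$$
Examples $(X,Y)$ come from a distribution $D$ and satisfy $Y\in\mathbf{GEN}(X)$. The classification error $\ell_D(\mathbf w)$ is the probability that $p_{\mathbf w}(X)\ne Y$. From a sample $S$ of $n$ independent examples, a convex loss $L\ge0$ and a parameter $\lambda>0$, we compute
$$\hat{\mathbf w}_S=\arg\min_{\mathbf w\in H}\left[\frac1n\sum_{i=1}^nL(\mathbf w,X_i,Y_i)+\frac\lambda2\|\mathbf w\|^2\right].\tag{1}$$
The features enter the bounds through
$$M=\sup_x\ \sup_{y,y'\in\mathbf{GEN}(x)}\|\mathbf f_{x,y}-\mathbf f_{x,y'}\|<\infty .$$

A sum over infinitely many classes is the supremum of its finite partial sums, so a loss may equal $+\infty$. Both losses below are convex and lower semicontinuous, and (1) therefore has a unique solution whenever its objective is finite somewhere. This holds almost surely if the right hand side of the corresponding theorem is finite; otherwise there is nothing to prove. As in [12], measurability is assumed.

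Our proof shares its outer frame with earlier ones. We draw $n+1$ examples and compare the solution $\mathbf u$ on all of them with the solutions $\mathbf u_k$ that omit one. This leave-one-out method goes back to [7, 9]. The difficult step is to control $\sum_k\|\mathbf u_k-\mathbf u\|$, or the resulting changes in margin. It is usually done through the dual variable or subgradient of each omitted example [6, 9, 11, 12], and the recent hard-margin analysis in [8] also uses duality. For separable two-class problems, a proof that works largely in the primal space is given in [4].

We instead bound the whole sum at once, in Lemma A.1. The closest argument we know is due to Bousquet and Elisseeff [1], who prove uniform stability by considering convex combinations of $\mathbf u$ and a single $\mathbf u_k$. Their bound uses the Lipschitz constant of the loss, which for the SVM below can grow with the number of classes. Our step is to put all the $\mathbf u_k$ into one combination, with weights inversely proportional to their distances from $\mathbf u$. Averages of solutions with deleted examples also occur in [5], where they are used together with dual variables. The worst-case loss over a ball of weights, which appears in our lemma, is familiar from [3].

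## 2 Multi-category Support Vector Machines

Let $h(z)=\max(1-z,0)$. The method of Weston and Watkins [10] is (1) with
$$L(\mathbf w,x,y)=\sum_{c\in\mathbf{GEN}(x)\setminus y}h\big(\mathbf w\cdot(\mathbf f_{x,y}-\mathbf f_{x,c})\big).\tag{2}$$
We write $L_{\max}(\mathbf w,x,y)$ for the same expression with a supremum in place of the sum, an empty supremum being zero. This is the loss of [2]. The following is Theorem 2.1 of [12]. We prove it in Appendix B.

**Theorem 2.1** *The solution of (1) with the loss (2) satisfies*
$$\begin{aligned}\mathbf E_S\,\ell_D(\hat{\mathbf w}_S)&\le\mathbf E_S\mathbf E_{(X,Y)}L_{\max}(\hat{\mathbf w}_S,X,Y)\\&\le\frac{\max(\lambda n,M^2)+M^2}{\lambda n}\ \inf_{\mathbf w\in H}\left[\mathbf E_{(X,Y)}L(\mathbf w,X,Y)+\frac{\lambda n\|\mathbf w\|^2}{2(n+1)}\right].\end{aligned}$$

The idea of the proof is as follows. Put $a=M^2/(\lambda n)$. Multiplying $\mathbf u$ by $1+a$ gives every example a spare margin of $a$, at the price of a factor $1+a$ in its loss. To this vector we add, for every $k$, a step of length $M/(\lambda n)$ in the direction $\mathbf u_k-\mathbf u$. Now look at example $j$. All steps but one point toward solutions that were trained on it, and convexity accounts for these. The remaining step changes each of its margins by at most $a$, so the spare margin absorbs it for all classes at once. Meanwhile, step $k$ improves the objective without example $k$, to first order, by at least $M\|\mathbf u_k-\mathbf u\|$. Since $\mathbf u$ is optimal, these improvements together cannot exceed the cost of the rescaling. Appendix A carries this out exactly, with no error terms.

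For comparison, the proof in [12] has four steps at this point:

1. Subdifferential calculus provides a coefficient $h'(z_{k,c})$ for each margin $z_{k,c}$ of $\mathbf u$.
2. A stability lemma, based on monotonicity of subgradients, bounds $\|\mathbf u_k-\mathbf u\|$ by these coefficients.
3. The first-order condition gives the identity $\lambda n\|\mathbf u\|^2=-\sum_{k,c}h'(z_{k,c})z_{k,c}$.
4. A scalar inequality between $h$ and $h'$ converts the coefficients back into losses.

The present proof never introduces the coefficients, so it does not have to construct them or eliminate them.

This matters when there are infinitely many classes, because the coefficients need not exist. Take $H=\mathbb R$, and let $D$ be concentrated on one example with $\mathbf f_{x,y}-\mathbf f_{x,c}=1+1/c$ for $c=1,2,\ldots$ The loss (2) is zero for $\mathbf w\ge1$ and infinite for $\mathbf w<1$, so $\mathbf u=1$. Every margin exceeds $1$, and the identity in step 3 would read $\lambda n=0$. Our proof covers this case without change.

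The separable bound of [12] follows as before.

**Corollary 2.1** *Suppose that $L(\mathbf w_*,X,Y)=0$ almost surely for the loss (2). If $0<\lambda n\le M^2$, then*
$$\mathbf E_S\,\ell_D(\hat{\mathbf w}_S)\le\frac{M^2\|\mathbf w_*\|^2}{n+1}.$$

*Proof.* The leading factor in Theorem 2.1 equals $2M^2/(\lambda n)$, and the infimum is at most $\lambda n\|\mathbf w_*\|^2/(2(n+1))$. $\square$

## 3 Large Margin Maximum Entropy Method

For $p>0$ and a real margin parameter $\gamma$, the second method studied in [12] is (1) with
$$L(\mathbf w,x,y)=\frac1p\ln\left(1+\sum_{c\in\mathbf{GEN}(x)\setminus y}e^{p(\gamma-\mathbf w\cdot(\mathbf f_{x,y}-\mathbf f_{x,c}))}\right).\tag{3}$$
The choice $p=1$, $\gamma=0$ gives multi-category logistic regression. The next result is Theorem 3.1 of [12], and we prove it in Appendix C.

**Theorem 3.1** *For the loss (3), put*
$$Q_\lambda=\inf_{\mathbf w\in H}\left[\mathbf E_{(X,Y)}L(\mathbf w,X,Y)+\frac{\lambda n\|\mathbf w\|^2}{2(n+1)}\right].$$
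*Then the solution of (1) satisfies*
$$\mathbf E_S\mathbf E_{(X,Y)}L(\hat{\mathbf w}_S,X,Y)\le Q_\lambda+\frac{M^2}{\lambda n}\left(1-e^{-pQ_\lambda}\right).$$

The proof uses the same lemma, this time without rescaling $\mathbf u$ and with the step length tending to zero. The saving over [12] is smaller here, since the original deduction from the stability lemma was already brief. We include the result to show that Lemma A.1 replaces that lemma in both of its uses.

## 4 Conclusion

We derived both generalization bounds of [12], with their original constants, from one deterministic inequality for convex functions. The inequality is proved by evaluating the losses at a weighted average built from the leave-one-out solutions. It makes no reference to classes. They enter only through the fact that moving the weight vector by $\varepsilon$ moves every margin by at most $M\varepsilon$, which explains why their number plays no role.

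## A A general averaging bound

**Lemma A.1** *Let $L_1,\ldots,L_N:H\to[0,\infty]$ be convex, and let $\mu>0$. Put $G=\sum_jL_j$ and $G_k=\sum_{j\ne k}L_j$, and assume that $G$ is finite somewhere. Let $\mathbf u$ minimize $G+\frac\mu2\|\cdot\|^2$, and let $\mathbf u_k$ minimize $G_k+\frac\mu2\|\cdot\|^2$. Then for all $\mathbf w\in H$ and $\varepsilon\ge0$,*
$$\sum_k\Big[L_k(\mathbf u)+\mu\varepsilon\|\mathbf u_k-\mathbf u\|\Big]\le\sum_k\sup_{\|\mathbf e\|\le\varepsilon}L_k(\mathbf w+\mathbf e)+\mu\,\mathbf u\cdot(\mathbf w-\mathbf u).$$

*Proof.* We use a standard fact: if $g$ is convex and $\mathbf x$ minimizes $g+\frac\mu2\|\cdot\|^2$ with $g(\mathbf x)<\infty$, then
$$g(\mathbf x)\le g(\mathbf y)+\mu\,\mathbf x\cdot(\mathbf y-\mathbf x)\quad\text{for all }\mathbf y.\tag{4}$$
Indeed, comparing $\mathbf x$ with $\mathbf x+s(\mathbf y-\mathbf x)$ for $0<s<1$ and dividing by $s$ gives (4) up to a term $\frac{s\mu}2\|\mathbf y-\mathbf x\|^2$, which vanishes as $s\to0$.

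Let $t_k=\varepsilon/\|\mathbf u_k-\mathbf u\|$, with $t_k=0$ if $\mathbf u_k=\mathbf u$. Put
$$\mathbf e_k=t_k(\mathbf u_k-\mathbf u),\qquad T=\sum_kt_k,\qquad\mathbf v=\frac{\mathbf w+\sum_kt_k\mathbf u_k}{1+T}.$$
For each $j$, the numerator of $\mathbf v$ equals $(\mathbf w+\mathbf e_j)+t_j\mathbf u+\sum_{k\ne j}t_k\mathbf u_k$. Apply the convexity of $L_j$ to this decomposition and sum over $j$:
$$(1+T)\,G(\mathbf v)\le\sum_kL_k(\mathbf w+\mathbf e_k)+\sum_kt_k\big[L_k(\mathbf u)+G_k(\mathbf u_k)\big].$$
By (4), $G(\mathbf v)\ge G(\mathbf u)-\mu\,\mathbf u\cdot(\mathbf v-\mathbf u)$ and $G_k(\mathbf u_k)\le G_k(\mathbf u)-\mu\,\mathbf u_k\cdot(\mathbf u_k-\mathbf u)$. Substituting both gives
$$(1+T)\,G(\mathbf u)-\mu\,\mathbf u\cdot\Big(\mathbf w-\mathbf u+\sum_k\mathbf e_k\Big)\le\sum_kL_k(\mathbf w+\mathbf e_k)+T\,G(\mathbf u)-\mu\sum_k\mathbf u_k\cdot\mathbf e_k .$$
Cancel the finite term $T\,G(\mathbf u)$. The lemma follows because $(\mathbf u_k-\mathbf u)\cdot\mathbf e_k=\varepsilon\|\mathbf u_k-\mathbf u\|$ and $\|\mathbf e_k\|\le\varepsilon$. $\square$

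## B Proof of Theorem 2.1

If $(X,Y)$ is misclassified, some $c\ne Y$ scores at least as high as $Y$, so $L_{\max}\ge1$. This gives the first inequality.

For the second, draw $N=n+1$ independent examples, and set $L_k=L(\cdot,X_k,Y_k)$, $\mu=\lambda n$ and $a=M^2/\mu$. Then $\mathbf u_k$ in Lemma A.1 is the solution of (1) on the $n$ examples other than the $k$-th. For $\|\mathbf z\|\le M$ and $\|\mathbf e\|\le M/\mu$ we have $|\mathbf e\cdot\mathbf z|\le a$, and hence
$$1-\big((1+a)\mathbf u+\mathbf e\big)\cdot\mathbf z\le(1+a)(1-\mathbf u\cdot\mathbf z).$$
Taking positive parts and summing over the classes gives $L_k((1+a)\mathbf u+\mathbf e)\le(1+a)L_k(\mathbf u)$.

The loss $L_{\max}$ is $M$-Lipschitz and at most $L$. Applying Lemma A.1 at the point $(1+a)\mathbf u$ with $\varepsilon=M/\mu$, we obtain
$$\begin{aligned}\sum_kL_{\max}(\mathbf u_k,X_k,Y_k)&\le\sum_k\big[L_k(\mathbf u)+M\|\mathbf u_k-\mathbf u\|\big]\\&\le(1+a)\,G(\mathbf u)+a\mu\|\mathbf u\|^2\\&\le\max(1+a,2a)\Big[G(\mathbf w)+\frac\mu2\|\mathbf w\|^2\Big]\end{aligned}$$
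for every fixed $\mathbf w$, where the last step uses the optimality of $\mathbf u$. Each term on the left has expectation $\mathbf E_S\mathbf E_{(X,Y)}L_{\max}(\hat{\mathbf w}_S,X,Y)$, and $\max(1+a,2a)$ is the constant in the theorem. Take expectations, divide by $n+1$, and take the infimum over $\mathbf w$. $\square$

## C Proof of Theorem 3.1

Keep the notation of Appendix B, now with the loss (3), and put $q_k=1-e^{-pL_k(\mathbf u)}\in[0,1]$. A perturbation with $\|\mathbf e\|\le\varepsilon$ multiplies each exponential in (3) by at most $e^{pM\varepsilon}$, so
$$L_k(\mathbf u+\mathbf e)-L_k(\mathbf u)\le\frac1p\ln\big(1+q_k(e^{pM\varepsilon}-1)\big)\le M\varepsilon.\tag{5}$$
Insert the first inequality of (5) into Lemma A.1 with $\mathbf w=\mathbf u$, cancel $G(\mathbf u)$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\mu\sum_k\|\mathbf u_k-\mathbf u\|\le M\sum_kq_k$. Together with the bound $M\varepsilon$ in (5), it yields
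$$\sum_kL_k(\mathbf u_k)\le\sum_k\big[L_k(\mathbf u)+M\|\mathbf u_k-\mathbf u\|\big]\le\sum_k\psi(L_k(\mathbf u)),\qquad\psi(s)=s+a(1-e^{-ps}).$$

We finish as in [12]. For every fixed $\mathbf w$ we have $G(\mathbf u)\le G(\mathbf w)+\frac\mu2\|\mathbf w\|^2$, so $\mathbf E\,G(\mathbf u)\le(n+1)Q_\lambda$. Since $\psi$ is concave and increasing, Jensen's inequality gives
$$\mathbf E_S\mathbf E_{(X,Y)}L(\hat{\mathbf w}_S,X,Y)=\frac{\mathbf E\sum_kL_k(\mathbf u_k)}{n+1}\le\psi\left(\frac{\mathbf E\,G(\mathbf u)}{n+1}\right)\le\psi(Q_\lambda).\qquad\square$$
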